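\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cov}{\PP\big(Y_{\mathrm{test}}\in\mathcal{C}_\alpha(X_{\mathrm{test}})\big)}

\title{Federated Conformal Predictors with\\ Exponentially Small Coverage Gaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated conformal prediction calibrates a single set-valued predictor on $N$ points held by $K$ heterogeneous clients. Under partial exchangeability, Lu et al.\ place its coverage in an interval of length $K/(N+K)$, and later work on group-weighted quantiles shortens this to order $1/N$. We show that $1/N$ is not the limit. If every client holds at least $L\ge2$ points and $\min(\alpha,1-\alpha)\gtrsim L/N$, a randomized threshold within $O(L)$ ranks of the pooled quantile has coverage between $1-\alpha$ and $1-\alpha+e^{-L}/(N+K)$. For equally weighted clients with $n$ points each, and thresholds that move the quantile level by at most $h\gtrsim1/K$, we prove that the minimax coverage error is $h\,(\Theta(1)/(Kh))^n$. Such thresholds therefore cannot be exact. Exact coverage becomes possible with two points per client if a trivial set may be returned with small probability.
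\end{abstract}

\section{Introduction}

A prediction set is only as useful as its stated error rate is accurate. Suppose a group of hospitals deploys a shared model that returns a list of candidate diagnoses and is advertised to miss the right one in a fraction $\alpha$ of cases. If it misses more often, it is unsafe. If it misses less often, its lists are longer than they need to be. For exchangeable data, conformal prediction avoids both problems, and a little randomization makes its coverage exactly $1-\alpha$ \citep{vovk2005}.

In federated learning the data are not exchangeable. Client $k$ holds $n_k$ calibration points from its own distribution $\mathbb P_k$, and the test point comes from the mixture $\sum_k\lambda_k\mathbb P_k$ with no record of its client. Write $N=\sum_kn_k$. For $\lambda_k\propto n_k+1$, \citet[Theorem~4.3]{lu2023} prove that their federated conformal predictor (FCP) satisfies
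\begin{equation}\label{eq:lu}
1-\alpha\le\cov\le1-\alpha+\frac{K}{N+K}.
\end{equation}
We call the length of such an interval the \emph{coverage gap}. The argument of \citet{bb2024} gives a gap of order $1/N$, which is the best previous bound we know for this setting.

In this paper, we ask how small the gap can be made while the threshold stays close to the pooled empirical quantile. The remaining error of order $1/N$ is a bias caused by heterogeneity, and it can be removed to an order equal to the local sample size. Our contributions are:
\begin{enumerate}
\item A polynomial-time predictor, for any known mixture weights, whose coverage error decays exponentially in the smallest local sample size. In the setting of Eq.~\eqref{eq:lu} its gap is $e^{-L}/(N+K)$, where $L$ can be as large as $\min_kn_k$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}).
\item A variant with coverage exactly $1-\alpha$, which needs two points per client and rarely returns a trivial set (Theorem~\ref{thm:exact}).
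\item Lower bounds for both problems. For balanced clients and sufficiently wide windows, they match the upper bounds up to an absolute constant in the base of the exponential (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Preliminaries}

\subsection{Conformal Prediction}

\textbf{Scores and thresholds.} Fix a score function $S(x,y)$, trained on separate data. A threshold $\hat\tau\in[-\infty,\infty]$, computed from the calibration scores and independent random numbers, defines the prediction set $\mathcal C_\alpha(x)=\{y:S(x,y)\le\hat\tau\}$. Its coverage is $\PP(Z\le\hat\tau)$, where $Z=S(X_{\mathrm{test}},Y_{\mathrm{test}})$. Throughout, $\beta=1-\alpha\in(0,1)$.

\textbf{Exact coverage.} With $N$ exchangeable calibration scores and no ties, the $r$-th smallest has coverage $r/(N+1)$. Randomizing between adjacent ranks then attains $\beta$ exactly \citep{vovk2005}. Extensions of this argument use known likelihood ratios \citep{tibshirani2019} or the group memberships of the test point \citep{gibbs2023}. Neither is available here.

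\subsection{Federated Calibration}

\textbf{The pooled quantile.} Let $I_k$ index the $n_k\ge1$ calibration scores $S_i$ of client $k$, and let $k(i)$ be the client that owns $i$. The weights $\lambda_k>0$ are known and sum to one. Put
\[
a_k=\frac{\lambda_k}{n_k},\qquad w_i=a_{k(i)},\qquad \Delta=\max_ka_k,\qquad F(z)=\sum_iw_i\one\{S_i<z\}.
\]
The pooled quantile at level $t$ is $\hat q(t)=\inf\{z:F(z+)\ge t\}$. If $\lambda_k\propto n_k+1$, then $1/(N+K)\le w_i\le2/(N+K)$. We call the clients \emph{balanced} if $n_k=n$ and $\lambda_k=1/K$ for all $k$, in which case $\Delta=1/N$.

\textbf{Earlier guarantees.} FCP uses the $\lceil\beta(N+K)\rceil$-th smallest score. \citet[Theorem~4.1]{bb2024} show that, for independent samples, $\hat q(\beta)$ has coverage at least $\beta-\Delta$. They also show that this is tight for their rule. Their proof exchanges the test point with one calibration point at a time, a device that we use throughout. It extends to partial exchangeability and gives the two-sided bound
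\begin{equation}\label{eq:bb}
|\PP(Z\le\hat q(t))-t|\le\Delta,\qquad 0<t\le1
\end{equation}
(see Lemma~\ref{lem:swap}). \citet{bdb2026} obtain the same correction $\Delta$ for groups defined by labels.

Other work addresses different aspects of federated calibration. \citet{plassier2023} treat label shift by multinomial subsampling, with coverage error of order $(\log N)/N$. \citet{humbert2023} calibrate in one round of communication. \citet{wen2026} extend FCP to group-conditional coverage, and keep its mass $\sum_k\lambda_k/(n_k+1)$ on the test point.

\section{Challenges of Closing the Coverage Gap}

\subsection{Bias from Heterogeneity}

Take balanced clients with $n=2$, and use the $r$-th smallest score. If all clients have the same continuous distribution, the coverage is $(r-\frac r{N+1})/N$. If their scores lie in disjoint intervals, it is $(r-\frac13)/N$ for odd $r$ and $(r-\frac23)/N$ for even $r$. For every $r\ge0.8(N+1)$, the second coverage exceeds the first by at least $2/(15N)$. No data-independent randomization over these ranks can therefore improve on the order $1/N$. The rank has to depend on how the clients' scores interleave.

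\subsection{Bias from the Correction}

One can estimate this bias and shift the rank accordingly. However, the shift is computed from the same scores, so it creates a new bias of its own. Holding out data from every client avoids this, but disturbs the pooled ranks by an amount that grows with $K$. We need to correct many orders at once on the full sample, and the result must still be a probability distribution over thresholds.

\subsection{Efficiency}

Coverage alone is easy to get right: one can return every label with probability $\beta$ and none otherwise. To exclude such rules, we keep the threshold near the pooled quantile.

\begin{definition}[$h$-local threshold]
The \emph{$h$-window} is $[\hat q(\beta-h),\hat q(\beta+h)]$. A threshold is \emph{$h$-local} if it lies in the $h$-window almost surely.
\end{definition}

An $h$-local prediction set is nested between the pooled sets at levels $\beta-h$ and $\beta+h$. Its size and its coverage conditional on the calibration data thus lie between theirs.

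\section{Methods}

We first state the assumption and the main coverage guarantee. We then define the quantities used in Algorithm~\ref{alg:main}. Finally, we turn to exact coverage and to lower bounds.

\begin{algorithm}[tb]
\caption{Debiased Federated Conformal Prediction}\label{alg:main}
\textbf{Input}: calibration scores $(S_i)_{i\in I_k}$, $k\in[K]$, weights $\lambda$, level $\beta=1-\alpha$, order $L$, half-width $h$.\\
\textbf{Output}: a prediction set for each $x$.
\begin{algorithmic}[1]
\STATE \texttt{// Step-1: debias the inclusion probability}
\STATE Compute $g^+$ by Eq.~\eqref{eq:gplus} from the scores $S_i$ at level $\beta$
\STATE Compute $g^-$ by Eq.~\eqref{eq:gplus} from the scores $-S_i$ at level $1-\beta$
\STATE $g(z)\leftarrow\frac12\{g^+(z)+1-g^-(-z)\}$ for $z\notin\{S_i\}$
\STATE \texttt{// Step-2: draw the threshold}
\STATE Set $\hat\tau=S_l$ with probability $\pi_l=g(S_l-)-g(S_l+)$
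\STATE \textbf{Return} $\mathcal C_\alpha(x)=\{y:S(x,y)\le\hat\tau\}$
\end{algorithmic}
\end{algorithm}

\subsection{Coverage under Partial Exchangeability}

\begin{assumption}[Partial exchangeability]\label{ass:pe}
There are unobserved scores $Z_1,\dots,Z_K$ such that the law of the array with rows $((S_i)_{i\in I_k},Z_k)$ is invariant under permutations within each row. The entries are almost surely distinct. The test score is $Z=Z_{k^*}$, where $k^*\sim\lambda$ is independent of the array.
\end{assumption}

\begin{remark}
This is the assumption used by \citet{lu2023} to prove Eq.~\eqref{eq:lu}. It allows dependence within and between clients. Ties can be removed by attaching independent uniform variables to all scores, including the test score, and comparing lexicographically, because Algorithm~\ref{alg:main} uses only the order of the scores. Keeping all labels tied with $\hat\tau$ instead can only increase coverage.
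\end{remark}

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0\ge1$ with the following property. Let $L$ be an integer with $1\le L\le\min_kn_k$, and let $C_0L\Delta\le h\le\min(\alpha,1-\alpha)$. Under Assumption~\ref{ass:pe}, the numbers $\pi_l$ in Algorithm~\ref{alg:main} form a probability vector, the threshold $\hat\tau$ is $h$-local, and
\begin{equation}\label{eq:main}
\Big|\cov-(1-\alpha)\Big|\le h\left(\frac{C_0L\Delta}{h}\right)^{L}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Aiming slightly above $1-\alpha$ gives a bound of the same form as Eq.~\eqref{eq:lu}.

\begin{corollary}\label{cor:main}
There is an absolute constant $C_1$ with the following property. Let $\lambda_k\propto n_k+1$, let $2\le L\le\min_kn_k$, and suppose $\min(\alpha,1-\alpha)\ge C_1L/(N+K)$. There is a $C_1L/(N+K)$-local threshold such that, under Assumption~\ref{ass:pe},
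\[
1-\alpha\le\cov\le1-\alpha+\frac{e^{-L}}{N+K}.
\]
\end{corollary}

\textbf{Comparison with earlier guarantees.} The numerator $K$ in Eq.~\eqref{eq:lu}, which Eq.~\eqref{eq:bb} reduces to a constant, becomes $e^{-L}$. The threshold moves by only $O(L)$ ranks. Logarithmically many points per client thus suffice for any inverse polynomial gap. Very small clients also benefit. For balanced clients with $n$ fixed, the choice $L=n$ and $h=N^{-1/2}$ in Eq.~\eqref{eq:main} gives error $O(N^{-(n+1)/2})$ as $K\to\infty$.

\textbf{Comparison of set sizes.} In the setting of Corollary~\ref{cor:main}, each $w_i$ is at least $(1+1/n_{\max})/(N+K)$, where $n_{\max}=\max_kn_k$. The FCP threshold is therefore at least $\hat q(\beta+\beta/n_{\max})$. Hence our set is always contained in the FCP set if $C_1L/(N+K)\le\beta/n_{\max}$. For balanced clients, $L\le\beta K/C_1$ suffices.

\subsection{Debiased Quantile Estimation}\label{sec:construction}

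We start from a pooled quantile at a smoothly randomized level and add a correction. The correction uses the classical unbiased estimators of polynomials \citep{halmos1946}, in the spirit of Taylor-series bias correction \citep{jiaohan}. The smoothing is the standard convolution of uniform densities \citep[Section~1.3]{hormander}.

\textbf{Smoothing.} Let $M=2L$ and $J=M+3$. Let $\Gamma$ be the distribution function of a sum of $J$ independent centered uniform variables, on intervals of lengths
\[
\ell_1=\ell_2=\frac h{16},\qquad \ell_j=\frac h{32J}\Big\lceil\sqrt{J/j}\,\Big\rceil\quad(3\le j\le J).
\]
For $j\ge3$ we have $h/(32\sqrt{jJ})\le\ell_j\le h/(16\sqrt{jJ})$. The lengths sum to at most $h/4$, so $\Gamma$ rises from $0$ to $1$ within $[-h/8,h/8]$. Define
\begin{align*}
\rho(t)&=\tfrac4{3h}\big\{\Gamma(t-\beta+\tfrac{7h}8)-\Gamma(t-\beta+\tfrac h8)\big\},\qquad \psi(t)=\int_t^\infty\rho,\\
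H(x_1,x_2)&=\rho(x_1)\big\{1-\Gamma(x_1+x_2-\beta-\tfrac h2)\big\}.
\end{align*}
Then $\rho$ is a density on $[\beta-h,\beta]$, symmetric about $\beta-h/2$ and equal to $4/(3h)$ on $[\beta-3h/4,\beta-h/4]$. Moreover $H(x_1,0)=\rho(x_1)$, and
\begin{equation}\label{eq:support}
\begin{aligned}
\operatorname{supp}H&\subseteq\{\beta-h\le x_1\le\beta,\ x_1+x_2\le\beta+\tfrac{5h}8\},\\
\operatorname{supp}\partial_2H&\subseteq\operatorname{supp}H\cap\{x_1+x_2\ge\beta+\tfrac{3h}8\}.
\end{aligned}
\end{equation}

\textbf{Client factors.} Fix a client and write $n=n_k$ and $a=a_k$. For complex $\xi,\eta$, put $\zeta=e^{a\xi}-1$. For nonnegative integers with $u+v\le n$ and $b+m+p+q\le n$, define
\begin{equation}\label{eq:P}
r(u,v)=\prod_{j=0}^{v-1}\Big(1-\frac{u+j}n\Big)^{-1},\qquad
P^{pq}(b,m)=\sum_{u=0}^b\sum_{v=0}^m\binom bu\binom mv\zeta^u(a\eta)^v\,r(u+p,v+q).
\end{equation}
For $b+m\le n-1$, define
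\begin{equation}\label{eq:A}
A(b,m)=\frac{a\xi P^{01}(b,m)-\zeta P^{10}(b,m)}{\xi^2}.
\end{equation}
The function $\xi A$ is entire, and it vanishes at $\xi=0$ because $r(0,v+1)=r(1,v)$. So $A$ is entire as well. A subscript $k$ indicates the client when needed.

\textbf{The correction.} A \emph{labelling} $\sigma$ consists of an index $i$, called the anchor, and a label \emph{low}, \emph{middle} or \emph{high} for every other calibration index. Let $b_k$ and $m_k$ count the low and middle indices of client $k$. Set
\[
y_\sigma=\Big(\sum_ka_kb_k,\ \sum_ka_km_k\Big),\qquad
Q_\sigma=e^{-\langle y_\sigma,(\xi,\eta)\rangle}\,A_{k(i)}(b_{k(i)},m_{k(i)})\prod_{k\ne k(i)}P_k^{00}(b_k,m_k).
\]
For $z>S_i$, let $\sigma_i(z)$ be the labelling with anchor $i$ in which $l$ is low if $S_l<S_i$, middle if $S_i<S_l<z$, and high otherwise.

For an entire function $Q(\xi,\eta)$, take its Taylor polynomial at $0$ of total degree less than $M$ and substitute $(\partial_1,\partial_2)$ for $(\xi,\eta)$. We write $Q[G]$ for this operator applied to a function $G$. Finally, define
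\begin{equation}\label{eq:gplus}
g^+(z)=\psi(F(z))+\kappa(z),\qquad
\kappa(z)=-\sum_{i:\,S_i<z}\big(\eta Q_{\sigma_i(z)}\big)[H]\big(y_{\sigma_i(z)}\big).
\end{equation}

\textbf{Interpretation.} The term $\psi(F(z))$ is the probability that $z\le\hat q(t)$ when $t$ has density $\rho$. The factor $A$ estimates the anchor's share of the bias of this rule. Under independent sampling, $P^{00}$ is unbiased for the degree-$n$ Taylor polynomial in $(\theta_1,\theta_2)$ of $(1+\zeta\theta_1)^ne^{\lambda_k\eta\theta_2}$, where $\theta_1,\theta_2$ are the probabilities of being low and middle. The product over clients thus replaces the empirical mass between the anchor and $z$ by its population value, and leaves the mass below the anchor alone. Only the noise inside the window has to be undone, which is why the window can be much narrower than $N^{-1/2}$.

\textbf{Computation.} There are $N$ anchors and $N+1$ gaps between scores. Each pair needs a product of $K$ power series truncated at degree $2L$, and $\Gamma$ is piecewise polynomial with $O(L)$ pieces. The number of arithmetic operations is therefore polynomial in $N$.

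\subsection{Exact Coverage}

One more point per client is enough to estimate the remaining error without bias. We cancel it by occasionally returning the full or the empty set.

\begin{theorem}\label{thm:exact}
Let $1\le L\le\min_kn_k-1$ and $8C_0L\Delta\le h\le\min(\alpha,1-\alpha)$. There is a threshold such that, under Assumption~\ref{ass:pe},
\[
\cov=1-\alpha,
\]
and which falls outside the $h$-window with probability at most
\begin{equation}\label{eq:exact}
h\left(\frac{8C_0L\Delta}h\right)^L+2\exp\left(-\frac{h^2}{8\sum_ka_k^2}\right).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The rule involves an average over all ways of holding out one point per client, and we make no claim about its running time.

\subsection{Optimality}

The next result applies to every randomized threshold, whether or not it is based on ranks. Its proof is in Appendix~\ref{app:lower}.

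\begin{theorem}\label{thm:lower}
Let the clients be balanced, with $n\ge1$ points each, and let $1/K\le h\le\min(\alpha,1-\alpha)/3$. Consider the models in which all scores are independent and each client's scores share a density.
\begin{enumerate}
\item[(a)] For every $h$-local threshold, there is such a model in which
\[
\Big|\cov-(1-\alpha)\Big|\ge\frac h{50}\left(\frac1{28Kh}\right)^{n}.
\]
\item[(b)] If a threshold has coverage exactly $1-\alpha$ in all such models, then in one of them it falls outside the $h$-window with probability at least $\frac h{50}(28Kh)^{-(n-1)}$.
\end{enumerate}
\end{theorem}

\textbf{The minimax coverage error.} For balanced clients, let $\mathcal E^*(h)$ be the infimum over $h$-local thresholds of the worst-case absolute coverage error under Assumption~\ref{ass:pe}. Theorem~\ref{thm:main} with $L=n$ and Theorem~\ref{thm:lower}(a) give, for all $n\ge1$ and $C_0/K\le h\le\min(\alpha,1-\alpha)/3$,
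\begin{equation}\label{eq:minimax}
\frac h{50}\left(\frac1{28Kh}\right)^n\le\mathcal E^*(h)\le h\left(\frac{C_0}{Kh}\right)^n.
\end{equation}
In particular, the order $1/N$ is optimal when $n=1$, and each further point per client gains a factor of order $Kh$.

\textbf{The price of exactness.} Suppose also that $n\ge2$, $h\ge8C_0/K$ and $h^2\ge8\log(2K)/N$. Since $\sum_ka_k^2=1/(nN)$, the second term of Eq.~\eqref{eq:exact} is at most $K^{-n}\le h(Kh)^{-(n-1)}$. Take $L=n-1$. The smallest worst-case probability with which an exact rule leaves the window is then $h\,(\Theta(1)/(Kh))^{n-1}$. For $n=1$ this probability is at least $h/50$ however many clients there are, so the second point per client is needed.

\section{Conclusion and Future Work}

Heterogeneity prevents a threshold near the pooled quantile from having exact coverage, but the unavoidable error is exponentially small in the local sample size. We gave a predictor that attains the optimal rate in Eq.~\eqref{eq:minimax} under partial exchangeability alone.

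Our results are theoretical, and the constant $C_0$ produced by the proof is large. Making the construction practical at moderate sample sizes, and compatible with quantile sketches, is left for future work. We also do not know the minimax error for windows much narrower than $1/K$ when $n$ is large. There Theorem~\ref{thm:main} gives an error of at most $he^{-cNh}$ for an absolute $c>0$, once $Nh$ exceeds a constant, and we have no matching lower bound.

\appendix

\section{Definitions and Proofs}

We write
\[
\eps=\frac{L\Delta}h,\qquad\gamma=\sqrt{h\Delta},\qquad\text{so that}\qquad\frac{\gamma\sqrt L}h=\sqrt\eps\quad\text{and}\quad\Delta\le\gamma.
\]
The letter $C$ denotes an absolute constant that may change between occurrences, including those in Definition~\ref{def:size}. It changes finitely many times and never depends on $C_0$. Since $\eps\le1/C_0$, we may assume that $\eps$ is small relative to all these constants. In particular, $\Delta\le h/16$.

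\subsection{Exchanging one point}

Let $S_{-i}$ denote the calibration scores other than $S_i$. Assumption~\ref{ass:pe} implies that, for bounded measurable $f$,
\begin{equation}\label{eq:swap}
\EE f(S_i,S_{-i})=\EE f(Z_{k(i)},S_{-i}).
\end{equation}
Let $F_{-i}$ be $F$ with the $i$-th term omitted. We call $[F(S_i),F(S_i)+w_i]$ the \emph{cell} of $i$. The cells tile $[0,1]$.

\begin{lemma}[after \citealp{bb2024}]\label{lem:swap}
Eq.~\eqref{eq:bb} holds. For any interval $W$ of length $|W|$,
\[
\sum_iw_i\one\{F(S_i)\in W\}\le|W|+\Delta,\qquad\PP(F(Z)\in W)\le|W|+2\Delta.
\]
\end{lemma}

\begin{proof}
The tiling gives the first inequality, and also $t\le\sum_iw_i\one\{F(S_i)<t\}\le t+\Delta$ for $t\in[0,1]$. The law of $F(Z)$ is the mixture of the laws of $F(Z_{k(i)})$ with weights $w_i$. We have $F_{-i}\le F\le F_{-i}+\Delta$, and by Eq.~\eqref{eq:swap} the variable $F_{-i}(Z_{k(i)})$ has the law of $F(S_i)$. The remaining claims follow, because $z\le\hat q(t)$ if and only if $F(z)<t$.
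\end{proof}

\subsection{Properties of the client factors}

Fix a client. Let $\nu=n-p-q$, and define the top term of $P^{pq}$ by
\[
\bar P^{pq}(b,m)=\one\{b+m=\nu\}\,\zeta^b(a\eta)^m\,r(b+p,m+q).
\]
Note that $r\le n^n/n!\le e^n$, and that $P^{p0}(b,0)=(1+\zeta)^b=e^{ab\xi}$.

\begin{lemma}\label{lem:identities}
If $b+m<\nu$, then
\begin{equation}\label{eq:pascal}
P^{pq}(b,m+1)-P^{pq}(b,m)=a\eta\,P^{p,q+1}(b,m).
\end{equation}
Consider $\nu$ labelled indices, of which $b$ are low and $m$ are middle, where $b+m\le\nu$. Let $b_l,m_l$ be these counts with index $l$ left out. Then
\begin{equation}\label{eq:loo}
\sum_lP^{p,q+1}(b_l,m_l)=n\big\{P^{pq}(b,m)-\bar P^{pq}(b,m)\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Eq.~\eqref{eq:pascal} is Pascal's rule. A choice of $u$ low and $v$ middle indices avoids exactly $\nu-u-v$ indices, so
\[
\sum_l\binom{b_l}u\binom{m_l}v=(\nu-u-v)\binom bu\binom mv.
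\]
If $u+v<\nu$, then $(\nu-u-v)\,r(u+p,v+q+1)=n\,r(u+p,v+q)$. The only possible term of $P^{pq}$ with $u+v=\nu$ is $\bar P^{pq}$. This proves Eq.~\eqref{eq:loo}.
\end{proof}

The next bound does not grow with the number $b$ of low indices. This is what keeps $K$ out of Eq.~\eqref{eq:main}.

\begin{lemma}\label{lem:factor}
Let $p+q\le2$ and $|a\xi|,|a\eta|\le\omega\le1/240$. Then
\[
\big|e^{-ab\xi-am\eta}P^{pq}(b,m)\big|\le C\exp(Cm\omega^2).
\]
If $p=q=0$, the factor $C$ in front can be replaced by $1$.
\end{lemma}

\begin{proof}
Let $c_{uv}$ be the forward difference of $r$ of order $(u,v)$ at $(p,q)$. Newton's forward difference formula and the binomial theorem give
\begin{equation}\label{eq:newton}
P^{pq}(b,m)=(1+\zeta)^b(1+a\eta)^m\sum_{u\le b,\,v\le m}\binom bu\binom mvc_{uv}\Big(\frac\zeta{1+\zeta}\Big)^u\Big(\frac{a\eta}{1+a\eta}\Big)^v.
\end{equation}
Since $1+\zeta=e^{a\xi}$ and $|(1+a\eta)e^{-a\eta}|\le e^{\omega^2}$, it suffices to bound the sum. Fix $(u,v)$ and put
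\[
s=u+v,\qquad s'=s+p+q\le n,\qquad d_0=\max(u,\lceil s/2\rceil),\qquad t=s-d_0=\min(v,\lfloor s/2\rfloor).
\]

Expand $r(u',v')=\sum_{d\ge0}f_d(u',v')n^{-d}$, where $f_d$ is the complete homogeneous symmetric polynomial of degree $d$ in the numbers $u',\dots,u'+v'-1$. The $j$-th power sum of these numbers is a polynomial in $(u',v')$ of degree at most $j$ in $u'$ and total degree at most $j+1\le2j$. By Newton's identities, $f_d$ is a polynomial of degree at most $d$ in $u'$ and total degree at most $2d$. The difference of order $(u,v)$ therefore annihilates $f_d$ for all $d<d_0$.

This difference uses only points with $u'+v'\le s'$. At such points, if $s'\ge1$,
\[
0\le\sum_{d\ge d_0}f_d(u',v')n^{-d}\le\Big(\frac{s'}n\Big)^{d_0}\prod_{j=0}^{s'-1}\Big(1-\frac j{s'}\Big)^{-1}\le\Big(\frac{s'}n\Big)^{d_0}e^{s'}.
\]
Hence $|c_{uv}|\le2^se^{s'}(s'/n)^{d_0}$, which also holds for $s'=0$ with $0^0=1$. Since $b,m\le n$ and $t\le v$, we have $b^um^v\le n^{d_0}m^t$. Also $u!\,v!\ge2^{-s}s!\ge2^{-s}t!\,d_0!$ and $(s')^{d_0}/d_0!\le e^{s'}$. Together these give
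\[
\binom bu\binom mv|c_{uv}|\le4^se^{2s'}\frac{m^t}{t!}\le e^4\,30^s\,\frac{m^t}{t!}.
\]

Both ratios in Eq.~\eqref{eq:newton} have modulus at most $2\omega$. The terms with a given $t$ have $s\ge2t$, so they contribute at most
\[
e^4\frac{m^t}{t!}\sum_{s\ge2t}(s+1)(60\omega)^s\le2e^4\frac{x^t}{t!},\qquad x=120^2m\omega^2.
\]
Summing over $t$ proves the first claim. If $p=q=0$, then $c_{00}=1$, $c_{01}=0$, and $c_{u0}=0$ for $u\ge1$. The terms with $t=0$ thus sum to $1$, and the whole sum has modulus at most $1+2e^4(e^x-1)\le\exp(2e^4x)$.
\end{proof}

\subsection{Bounds for truncated operators}

\begin{definition}\label{def:size}
An entire function $Q$ is \emph{tame with bound $B$} if $|Q(\xi,\eta)|\le CB\exp(C\gamma^2R^2)$ whenever $|\xi|,|\eta|\le R\le1/(240\Delta)$. It is a \emph{series of size $B$} if its Taylor coefficients of total degree $j<M$ have modulus at most $C^{j+1}B\gamma^j/\sqrt{j!}$. A real function $G$ with $M$ continuous derivatives is a \emph{profile of size $B$} if its partial derivatives of order $j\le M$ are bounded by $C^{j+1}B(\sqrt L/h)^j\sqrt{j!}$.
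\end{definition}

If $Q$ is tame with bound $B$, Cauchy's estimate at radius $R=\sqrt j/\gamma$ gives the stated coefficient bound for every $j\le M$. This radius is allowed because $\Delta\sqrt M/\gamma=\sqrt{2\eps}$ is small. Hence $Q$ is a series of size $B$. If in addition $Q$ vanishes at $\xi=0$, then $Q/\xi$ is a series of size $B\gamma$.

Call a labelling \emph{short} if $\sum_ka_km_k\le5h$, so that $\sum_km_ka_k^2\le5\gamma^2$. Apply Lemma~\ref{lem:factor} to each client with $\omega=a_kR$. Only the anchor's client contributes a constant in front, so $\xi Q_\sigma$ is tame with bound $w_i$. Thus
\begin{equation}\label{eq:Qsize}
Q_\sigma\text{ is a series of size }w_i\gamma\text{ for every short labelling }\sigma\text{ with anchor }i.
\end{equation}

The derivative of a uniform density on an interval of length $\ell$ is a signed measure of total variation $2/\ell$. The function $\Gamma$ has $J-1=M+2$ continuous derivatives, and placing one derivative on each of the first $j$ uniform factors gives
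\[
|\Gamma^{(j)}|\le\prod_{t=1}^j\frac2{\ell_t}\le(64/h)^j\,J^{\max(j-2,0)/2}\sqrt{j!}\qquad(j\le M+2).
\]
By $J\le5L$ and the Leibniz rule,
\begin{equation}\label{eq:Hsize}
\rho\text{ and }H\text{ are profiles of size }h^{-1},\qquad\partial_2^2H\text{ is a profile of size }h^{-3}.
\end{equation}

\begin{lemma}\label{lem:pair}
Let $Q$ be a series of size $B$ and $G$ a profile of size $B'$.
\begin{enumerate}
\item[(i)] If $\mu$ is a monomial $\xi^u\eta^v$ of degree $t$, then $|(\mu Q)[G]|\le C^{t+1}BB'(L/h)^t$. This remains true if the operator is truncated at a lower degree. If $t\ge M$, then $(\mu Q)[G]=0$.
\item[(ii)] Let $T$ be the Taylor polynomial of $G$ at $y$ of degree less than $M$. If $\|y'-y\|_1\le2a\le2\Delta$, then $|Q[G-T](y')|\le C^LBB'(a/\gamma)\eps^L$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are $j+1$ monomials of degree $j$. The quantity in (i) is therefore at most
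\[
BB'\sum_{j<M-t}(j+1)C^{2j+t+2}\gamma^j\Big(\frac{\sqrt L}h\Big)^{j+t}\sqrt{\frac{(j+t)!}{j!}}
\le C^{t+2}BB'\Big(\frac{\sqrt{LM}}h\Big)^t\sum_{j\ge0}(j+1)(C^2\sqrt\eps)^j,
\]
and the last sum is at most $2$ for small $\eps$. By Taylor's theorem, the quantity in (ii) is at most
\[
BB'\sum_{j<M}(j+1)C^{j+M+2}\frac{\gamma^j}{\sqrt{j!}}\Big(\frac{\sqrt L}h\Big)^M\sqrt{M!}\;\frac{(2a)^{M-j}}{(M-j)!}.
\]
Now use $a^{M-j}\gamma^j\le(a/\gamma)\gamma^M$, $\sqrt{M!/j!}/(M-j)!\le2^{M/2}$, and $(\gamma\sqrt L/h)^M=\eps^L$.
\end{proof}

On a polynomial $T$ of degree less than $M$, truncation has no effect and exponentials act as translations. Hence
\begin{equation}\label{eq:shift}
\big(e^{-\langle y,(\xi,\eta)\rangle}P\big)[T](y)=P[T](0)\qquad\text{for every entire }P.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $W=[\beta-2h,\beta+2h]$. By Lemma~\ref{lem:swap},
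\begin{equation}\label{eq:W}
\sum_iw_i\one\{F(S_i)\in W\}\le5h,\qquad\sum_k\lambda_k\PP(F(Z_k)\in W)\le5h.
\end{equation}

\paragraph{Step 1: the bias of the smoothed quantile.}
Fix $k$ and $z$, and write $n=n_k$ and $a=a_k$. Let $b$ count the scores of client $k$ below $z$. For $i\in I_k$, let $b_i$ be this count with $i$ left out, and define
\[
R_i=e^{-ab_i\xi}A(b_i,0),\qquad B_i(z)=R_i[\rho](F_{-i}(z)).
\]
Here $R_i$ equals $Q_\sigma$ for a labelling with no middle index. It depends only on $\xi$ and is a series of size $a\gamma$. The quantity $B_i(z)$ does not depend on $S_i$. We claim that
\begin{equation}\label{eq:step1}
\Big|\EE\,\psi(F(Z))-\Big(\beta-\frac h2\Big)+\EE\sum_iB_i(S_i)\Big|\le C^Lh\eps^L.
\end{equation}

Let $\Psi(t)=\int_0^t\psi$, so that $\Psi''=-\rho$ and $\Psi(1)=\beta-h/2$. Define the linear functional
\[
D_{k,z}(G)=\sum_{i\in I_k}\Big\{G(F_{-i}(z)+a)-G(F_{-i}(z))+R_i[G''](F_{-i}(z))\Big\}-\lambda_kG'(F(z)).
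\]
Take $G=\Psi$ and $z=Z_k$. By Eq.~\eqref{eq:swap}, we may replace $Z_k$ by $S_i$ in the $i$-th summand without changing its expectation. The increments of $\Psi$ over all cells sum to $\Psi(1)$. The left side of Eq.~\eqref{eq:step1} therefore equals $|\sum_k\EE D_{k,Z_k}(\Psi)|$.

If $F(z)\notin W$, then $\Psi$ is affine on an open interval containing all the evaluation points, and $D_{k,z}(\Psi)=0$. By Eq.~\eqref{eq:W}, it remains to show that $|D_{k,z}(\Psi)|\le C^L\lambda_k\eps^L$.

Let $T$ be the Taylor polynomial of $\Psi$ at $F(z)$ of degree less than $M+2$. In $D_{k,z}(\Psi-T)$ the last term vanishes. Each increment of $\Psi-T$ is at most $2\|\rho^{(M)}\|_\infty a^{M+2}/(M+2)!\le C^La\eps^L$ in absolute value. Each term with $R_i$ is at most $C^L(a^2/h)\eps^L$, by Lemma~\ref{lem:pair}(ii). Hence $|D_{k,z}(\Psi-T)|\le C^L\lambda_k\eps^L$.

To evaluate $D_{k,z}(T)$, we let power series in $\xi$ act on $T$ without truncation. This changes nothing, since $T''$ has degree less than $M$. Put $t_0=F(z)-ab$, so that $F_{-i}(z)=t_0+ab_i$. The $i$-th summand is obtained by applying to $T$, at $t_0$, the operator
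\[
\zeta e^{ab_i\xi}+\xi^2A(b_i,0)=a\xi P^{01}(b_i,0).
\]
By Eq.~\eqref{eq:loo}, these operators sum to $\lambda_k\xi\,(e^{ab\xi}-\one\{b=n\}\zeta^n)$. The first part cancels $\lambda_kT'(F(z))$, which leaves
\[
D_{k,z}(T)=\lambda_k\one\{b=n\}\,(\xi^{n-1}U)[\rho](F(z)),\qquad U=\Big(\frac{1-e^{-a\xi}}\xi\Big)^n.
\]
This is zero if $n>M$. Otherwise $L\le n\le2L$, and $U$ is tame with bound $(2\Delta)^n$. Lemma~\ref{lem:pair}(i) then gives
\[
|D_{k,z}(T)|\le\lambda_kC^n\Delta^nh^{-1}(L/h)^{n-1}\le C^L\lambda_k\eps^L.
\]
This proves Eq.~\eqref{eq:step1}.

\paragraph{Step 2: the correction cancels the bias.}
We claim that
\begin{equation}\label{eq:step2}
\Big|\EE\,\kappa(Z)-\EE\sum_iB_i(S_i)\Big|\le C^Lh\eps^L.
\end{equation}
Write $V_\sigma(G)=Q_\sigma[G](y_\sigma)$. Let $\sigma^{l+}$ and $\sigma^{l-}$ be $\sigma$ with index $l$ relabelled as middle and as high, respectively. For $z>S_i$ and $\sigma=\sigma_i(z)$, define
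\[
D_{i,k,z}(G)=\sum_{l\in I_k\setminus\{i\}}\big\{V_{\sigma^{l+}}(G)-V_{\sigma^{l-}}(G)\big\}-\lambda_k(\eta Q_\sigma)[G](y_\sigma).
\]
For $z\le S_i$, set all these terms to zero.

The $l$-th summand depends on $z$ and $S_{-l}$ only. So when $z=Z_k$, we may replace $Z_k$ by $S_l$ in it without changing its expectation. For $G=H$ and $S_l>S_i$, it then becomes the jump of $z\mapsto V_{\sigma_i(z)}(H)$ at $S_l$. Just above $S_i$ this function equals $B_i(S_i)$, because $H(x_1,0)=\rho(x_1)$. Above all the scores it equals $0$ by Eq.~\eqref{eq:support}, because the coordinates of $y_\sigma$ then sum to $1-w_i>\beta+5h/8$. The jumps thus sum to $-B_i(S_i)$, and
\begin{equation}\label{eq:telescope}
\sum_{i,k}\EE\,D_{i,k,Z_k}(H)=\EE\,\kappa(Z)-\EE\sum_iB_i(S_i).
\end{equation}

The first coordinate of $y_\sigma$ is $F(S_i)$, and its coordinates sum to $F(z)-w_i$. Every evaluation point in $D_{i,k,z}$ is within $\ell_1$-distance $2a_k$ of $y_\sigma$. By Eq.~\eqref{eq:support}, $D_{i,k,z}(H)=0$ unless $F(S_i)$ and $F(z)$ both lie in $W$. Assume that they do and that $z>S_i$. All labellings involved are then short.

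Write $n=n_k$ and $a=a_k$, and let $T$ be the Taylor polynomial of $H$ at $y_\sigma$ of degree less than $M$. The last term of $D_{i,k,z}(H-T)$ vanishes. Eqs.~\eqref{eq:Qsize} and \eqref{eq:Hsize} and Lemma~\ref{lem:pair}(ii) give
\[
|D_{i,k,z}(H-T)|\le2n\,C^L\,\frac{w_i\gamma}h\,\frac a\gamma\,\eps^L\le C^L\lambda_k\frac{w_i}h\eps^L.
\]

For $T$ itself, use Eq.~\eqref{eq:shift}, and apply Eqs.~\eqref{eq:pascal} and \eqref{eq:loo} to the factor of client $k$. If $k\ne k(i)$, this factor is $P^{00}$ and $\nu=n$. If $k=k(i)$, it is a fixed linear combination of $P^{01}$ and $P^{10}$, and $\nu=n-1$. In both cases $\nu=|I_k\setminus\{i\}|$, as Eq.~\eqref{eq:loo} requires. We obtain
\[
D_{i,k,z}(T)=-\lambda_k(\eta\bar Q)[T](y_\sigma)=-\lambda_k(\eta\bar Q)[H](y_\sigma),
\]
where $\bar Q$ is $Q_\sigma$ with each $P^{pq}$ in the factor of client $k$ replaced by $\bar P^{pq}$. Let $b,m$ be the counts of client $k$. We may assume that $b+m=\nu$, since otherwise $\bar Q=0$.

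\emph{Case $k\ne k(i)$.} For $|\xi|,|\eta|\le1/(240\Delta)$, the function $e^{-ab\xi-am\eta}\bar P^{00}$ equals $\xi^b\eta^m$ times an entire function bounded by $(C\Delta)^n$. The other clients are bounded as in Eq.~\eqref{eq:Qsize}. So $\eta\bar Q$ is a monomial of degree $n+1$ times a series of size $(C\Delta)^nw_i\gamma$. By Lemma~\ref{lem:pair}(i), $D_{i,k,z}(T)$ vanishes unless $n\le2L$, and then
\[
|D_{i,k,z}(T)|\le\lambda_kC^n\Delta^n\frac{w_i\gamma}h\Big(\frac Lh\Big)^{n+1}=C^n\lambda_k\frac{w_i}h\sqrt{L\eps}\;\eps^n\le C^L\lambda_k\frac{w_i}h\eps^L.
\]

\emph{Case $k=k(i)$.} Now $b+m=n-1$, and $\eta$ times the modified factor is
\[
\frac{\eta\,\zeta^b(a\eta)^m}{\xi^2}\big\{a\xi\,r(b,m+1)-\zeta\,r(b+1,m)\big\}.
\]
If $b\ge1$, factor out $\xi^{b-1}\eta^{m+1}$ and use $|\zeta/\xi|\le2a$. If $b=0$, factor out $\eta^m$ and use $r(0,m+1)=r(1,m)$ and $|\eta(a\xi-\zeta)/\xi^2|\le a^2|\eta|\le a$. Either way, the monomial has degree $n-1$, and what remains is entire and bounded by $(Ca)^n$ on the same polydisc. So $\eta\bar Q$ is a monomial of degree $n-1$ times a series of size $C^nw_i\Delta^{n-1}$. Again $D_{i,k,z}(T)$ vanishes unless $n\le2L$. In that case $\lambda_k\le2L\Delta=2h\eps$, and
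\[
|D_{i,k,z}(T)|\le C^n\frac{\lambda_k}h\,w_i\,\eps^{n-1}\le C^Lw_i\eps^L.
\]

We have shown that
\[
|D_{i,k,z}(H)|\le C^L\eps^L\,w_i\one\{F(S_i)\in W\}\Big(\frac{\lambda_k}h\one\{F(z)\in W\}+\one\{k=k(i)\}\Big).
\]
Eqs.~\eqref{eq:W} and \eqref{eq:telescope} now give Eq.~\eqref{eq:step2}. Combining it with Eq.~\eqref{eq:step1},
\begin{equation}\label{eq:gplusmean}
\big|\EE\,g^+(Z)-(\beta-h/2)\big|\le C^Lh\eps^L.
\end{equation}

\paragraph{Step 3: the correction has small jumps.}
The function $\kappa$ is constant between consecutive scores and involves only $\partial_2H$ and its derivatives. By Eq.~\eqref{eq:support}, it vanishes unless $\beta+3h/8\le F(z)\le\beta+5h/8+\Delta$. We claim that
\begin{equation}\label{eq:step3}
|\kappa(S_l+)-\kappa(S_l-)|\le\frac{w_l}h\,\one\big\{\text{the cell of }l\text{ lies in }[\beta+\tfrac h4,\beta+\tfrac{3h}4]\big\}.
\end{equation}
The indicator is justified by the preceding sentence and $\Delta\le h/16$.

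When $z$ passes $S_l$, the new anchor $l$ contributes nothing, because $\partial_2H$ vanishes near the line $x_2=0$. Consider an anchor $i$ with $S_i<S_l$. Its labelling changes from $\sigma$, in which $l$ is high, to $\sigma'=\sigma^{l+}$. Its contribution to the jump vanishes unless $F(S_i)\in W$ and both labellings are short. By Eq.~\eqref{eq:pascal},
\[
e^{w_l\eta}Q_{\sigma'}-Q_\sigma=w_l\eta\,\tilde Q,
\]
where $\tilde Q$ is $Q_\sigma$ with each $P^{pq}$ in the factor of client $k(l)$ replaced by $P^{p,q+1}$. By Lemma~\ref{lem:factor}, $\xi\tilde Q$ is tame with bound $w_i$, since at most two clients contribute a constant in front. The last display shows that $\xi\tilde Q$ vanishes at $\xi=0$. Hence $Q_{\sigma'}-Q_\sigma=w_l\eta Q^*$, where
\[
Q^*=\tilde Q-\frac{e^{w_l\eta}-1}{w_l\eta}\,Q_{\sigma'}
\]
is a series of size $w_i\gamma$. Up to sign, the contribution of anchor $i$ to the jump is
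\[
w_l\,(\eta^2Q^*)[H](y_\sigma)+\int_0^{w_l}(\eta Q_{\sigma'})[\partial_2H]\big(y_\sigma+(0,t)\big)\,dt.
\]
In both terms, a truncated series of size $w_i\gamma$ acts on $\partial_2^2H$. By Lemma~\ref{lem:pair}(i) with $t=0$ and Eq.~\eqref{eq:Hsize}, the contribution is at most $Cw_lw_i\gamma h^{-3}$. By Eq.~\eqref{eq:W}, the sum over anchors is at most $C\sqrt{\Delta/h}\;w_l/h\le w_l/h$. This proves Eq.~\eqref{eq:step3}.

\paragraph{Step 4: reflection.}
The negated scores also satisfy Assumption~\ref{ass:pe}, so Steps 1--3 apply to $g^-$, with correction term $\kappa^-$. For $z\notin\{S_i\}$, the weight of the negated scores below $-z$ is $1-F(z)$. By the symmetry of $\rho$,
\[
g(z)=\frac12\int_{F(z)}^\infty\{\rho(t)+\rho(t-h)\}\,dt+\frac12\kappa(z)-\frac12\kappa^-(-z).
\]
Thus $g=1$ below all the scores and $g=0$ above them, so $\sum_l\pi_l=1$.

The first term is nonincreasing in $z$. By Eq.~\eqref{eq:step3}, the second can jump at $S_l$ only if the cell of $l$ lies in $[\beta+h/4,\beta+3h/4]$. The third can jump only if the cell lies in $[\beta-3h/4,\beta-h/4]$. These cases are exclusive. In either one the jump is at most $w_l/(2h)$ in absolute value, while the first term drops by $2w_l/(3h)$. Hence $\pi_l\ge0$.

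If $\pi_l>0$, the interior of the cell of $l$ contains some $t\in(\beta-h,\beta+h)$, and then $S_l=\hat q(t)$. So $\hat\tau$ is $h$-local. Finally, $\PP(Z\le\hat\tau)=\EE\,g(Z)$. By Eq.~\eqref{eq:gplusmean}, applied to $g^+$ and $g^-$, this is within $C^Lh\eps^L$ of
\[
\tfrac12\big\{(\beta-\tfrac h2)+1-(1-\beta-\tfrac h2)\big\}=\beta.
\]
Taking $C_0$ large enough proves Eq.~\eqref{eq:main}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}

Put $c=8e^2C_0$, $C_1=4cC_0$, $h=2cC_0L/(N+K)$ and $\delta=hc^{-L}$. Then $\delta\le h$ and $2h=C_1L/(N+K)\le\min(\alpha,\beta)$. Since $\Delta\le2/(N+K)$, we also have $C_0L\Delta/h\le1/c$. Theorem~\ref{thm:main} at level $\beta+\delta$ gives a threshold with coverage in $[\beta,\beta+2\delta]$, and this threshold is $2h$-local for the level $\beta$. For $L\ge2$ we have $4C_0Le^L\le c^{L-1}$, so $2\delta\le e^{-L}/(N+K)$. \qed

\section{Exact Coverage and Lower Bounds}

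\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Put
\[
\delta=\frac h4\Big(\frac{8C_0L\Delta}h\Big)^L\le\frac h4,\qquad\beta'=\frac{\beta-\delta}{1-2\delta}\in(0,1).
\]
Then $|\beta-\beta'|=\delta|1-2\beta'|\le h/4$. Independently for each client, hold out one calibration score $Z_k'$ chosen uniformly at random. The remaining scores have weights $\lambda_k/(n_k-1)\le2a_k$. Run Algorithm~\ref{alg:main} on them with level $\beta'$, order $L$ and half-width $h/4$, and call the result $\tau'$. Define the observable quantity
\[
\hat c=\sum_k\lambda_k\,\PP\big(Z_k'\le\tau'\mid(S_i)_i\big).
\]

Condition on the calibration scores and list the remaining scores of each client in uniformly random order, which does not affect the algorithm. Together with the $Z_k'$, they satisfy Assumption~\ref{ass:pe} with sample sizes $n_k-1$. Theorem~\ref{thm:main} therefore gives $|\hat c-\beta'|\le\delta$ almost surely, and so
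\[
\theta=\delta-(1-2\delta)(\hat c-\beta')\in[0,2\delta].
\]
Using fresh randomness, output $\tau'$ with probability $1-2\delta$, output $+\infty$ with probability $\theta$, and output $-\infty$ otherwise. Given the held-out indices, $\tau'$ does not use $Z_k'$. Hence Eq.~\eqref{eq:swap} gives $\EE\hat c=\PP(Z\le\tau')$, and the coverage is
\[
(1-2\delta)\EE\hat c+\EE\theta=\delta+(1-2\delta)\beta'=\beta.
\]

It remains to bound the probability of leaving the window. Let $F'$ and $\hat q'$ be defined from the remaining scores, so that $\hat q'(\beta-h/2)\le\tau'\le\hat q'(\beta+h/2)$. If $\tau'>z_+=\hat q(\beta+h)$, then $F'(z_++)<F(z_++)-h/2$. If $\tau'<z_-=\hat q(\beta-h)$, then $F'(z_-)>F(z_-)+h/2$. Given the calibration scores, each of these values of $F'$ is a sum of $K$ independent terms with ranges at most $2a_k$, and its mean is the corresponding value of $F$. By the inequality of \citet{hoeffding1963}, each event has probability at most $\exp\{-2(h/2)^2/\sum_k(2a_k)^2\}$. Adding the probability $2\delta$ of an infinite threshold proves Eq.~\eqref{eq:exact}. \qed

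\begin{remark}
The proof of exactness also works with $\tau'=\hat q'(\beta')$ and Eq.~\eqref{eq:bb} in place of Theorem~\ref{thm:main}. This gives a version with explicit constants. If $\delta=\max_k\lambda_k/(n_k-1)<\min(\alpha,1-\alpha)$, then coverage is exact and the threshold is infinite with probability $2\delta$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two priors with matching moments, a standard tool in functional estimation \citep{lepski1999}.

\begin{lemma}\label{lem:approx}
Let $u>0$ and $d\ge0$, and let $G(p_1,\dots,p_m)$ be a polynomial of degree at most $d$ in each variable. Write $|p|=\sum_jp_j$. Then
\[
\max_{p\in[0,1]^m}\Big|G(p)-\frac1{u+|p|}\Big|\ge\frac{m}{2\,(2e)^d\,(u+m)^{d+2}}.
\]
\end{lemma}

\begin{proof}
Let $\mu_0$ and $\mu_1$ put mass $2^{-d}\binom{d+1}j$ at $j/(d+1)$, for even and odd $j\in\{0,\dots,d+1\}$ respectively. Both are probability measures. By the mean value theorem for finite differences, every smooth $f$ satisfies
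\[
\int f\,\mathrm d(\mu_0-\mu_1)=2^{-d}(d+1)^{-(d+1)}(-1)^{d+1}f^{(d+1)}(x)\quad\text{for some }x\in[0,1].
\]
So $G$ has the same mean under $\mu_0^{\otimes m}$ and $\mu_1^{\otimes m}$. On the other hand, $(d+1)!/(d+1)^{d+1}\ge e^{-d}$. Changing the law of one coordinate from $\mu_0$ to $\mu_1$ therefore lowers the mean of $1/(u+|p|)$ by at least $(2e)^{-d}(u+m)^{-d-2}$. Change all $m$ coordinates in turn. The total decrease is at most twice the maximum in the statement.
\end{proof}

\paragraph{The models.} Put
\[
K_0=\lceil K(\beta-h)\rceil-1,\qquad K_1=\lceil K(\beta+h)\rceil-K_0,\qquad m=\lfloor Kh\rfloor,\qquad D=K\beta-K_0.
\]
The conditions on $h$ give $K_0\ge0$ and $K_0+K_1+m\le K(\beta+3h)\le K$. They also give
\[
2Kh\le K_1\le4Kh,\qquad Kh/2\le m\le Kh,\qquad D\ge Kh.
\]
Apply Lemma~\ref{lem:approx} to $G/D$ with $u=K_1$. Every polynomial $G$ of degree at most $d$ in each variable then satisfies
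\begin{equation}\label{eq:approx}
\max_{p\in[0,1]^m}\big|(K_1+|p|)G(p)-D\big|\ge\frac{K_1Dm}{2(2e)^d(5Kh)^{d+2}}\ge\frac{Kh}{50}(28Kh)^{-d}.
\end{equation}

Let $U_j$ be the uniform law on $[j,j+1]$. Give $K_0$ clients the score distribution $U_0$, and $K_1$ clients the distribution $U_1$. Give $m$ further clients the distributions $p_jU_1+(1-p_j)U_2$, $j\in[m]$, and all remaining clients $U_2$. The scores in $[0,1]$ have total weight less than $\beta-h$, and those in $[0,2]$ have total weight at least $\beta+h$. So the $h$-window lies in $[1,2]$ almost surely.

For a given threshold, let $G_j(p)=\EE_p\,U_j((-\infty,\hat\tau])$ for $j=0,1,2$. The law of the calibration sample is a polynomial of degree at most $n$ in each coordinate of $p$, and hence so is each $G_j$. The coverage satisfies
\begin{equation}\label{eq:covpoly}
K\,\PP_p(Z\le\hat\tau)=K_0G_0+(K_1+|p|)(G_1-G_2)+(K-K_0)G_2.
\end{equation}

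\paragraph{Part (a).} An $h$-local threshold has $G_0=1$ and $G_2=0$. Hence $K\{\PP_p(Z\le\hat\tau)-\beta\}=(K_1+|p|)G_1-D$, and Eq.~\eqref{eq:approx} with $d=n$ gives the claim.

\paragraph{Part (b).} If coverage is exact, Eq.~\eqref{eq:covpoly} gives the polynomial identity
\[
(K_1+|p|)(G_1-G_2)-D=K_0(1-G_0)-(K-K_0)G_2.
\]
The right side has degree at most $n$ in each variable. So $G_1-G_2$ has degree at most $n-1$ in each variable. Both $1-G_0(p)$ and $G_2(p)$ are at most the probability, under $p$, that $\hat\tau$ leaves the $h$-window. The right side is therefore at most $K$ times this probability in absolute value. Eq.~\eqref{eq:approx} with $d=n-1$ completes the proof. \qed

\end{document}
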